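\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\lt}[1]{\lVert#1\rVert_{L^2}}

\title{Elementary Asymptotics for Autoregressions of Estimated Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Park and Qian fit a functional autoregression to estimated densities, and state that the fitted operator is strongly consistent and that its one-step forecast is asymptotically normal. This paper gives a short treatment of both theorems under weaker hypotheses. For the forecast, an entrywise comparison of matrices replaces contour integration, and the only limit theorem we quote is the scalar martingale central limit theorem. The argument also shows that the forecast theorem is false as printed. Under its hypotheses, every limit law is a scale mixture of normals, and the stated conclusion holds if and only if the average of the squared standardized principal component scores tends to one. We thus prove that conclusion in every case in which it is true.
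\end{abstract}

\noindent JEL classification codes: C13, C14, C22\smallskip\\
\noindent Key words and phrases: functional autoregression, density forecasting, principal components, mixed normality

\section{Introduction}

A sequence of cross-sectional or intra-period distributions can be studied by estimating one density for each period and fitting an autoregression to the resulting curves. \citet{hpq}, henceforth HPQ, develop this approach and support it with two limit theorems. Their Theorem 5 gives the strong consistency of the principal component estimator $\hat A_K$ of the autoregressive operator $A$. Their main result, Theorem 8, asserts that
\begin{equation}\label{eq:claim}
 Y_T:=\sqrt{T/K}\,\big(\hat A_K\hat w_T-Aw_T\big)\to_d\mathbb N(0,\Sigma).
\end{equation}
Here $T$ is the number of periods, $K$ is the number of components, $w_T$ and $\hat w_T$ are the true and estimated demeaned densities, and $\Sigma$ is the innovation variance.

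The closest earlier result is that of \citet{mas}, who treats directly observed curves and leaves a random bias in the centering. HPQ quote his limit theorem for the leading term and adapt his resolvent estimates. They then remove the bias by contour integration around each of the first $K$ eigenvalues, with a second-order expansion of the resolvent. Their argument also draws on the covariance and eigenvector theory of \citet{bosq}.

We use none of these results. We measure all errors with the single weight $(Q+\mu I)^{-1/2}$, where $Q$ is the variance operator and $\mu$ is the sum of the discarded eigenvalues divided by $K$. In this scale the problem has effective dimension at most $2K$, and second moment bounds suffice. One deterministic lemma, proved by comparing matrix entries, then controls both the estimated inverse and the bias.

The proof reveals that \eqref{eq:claim} needs a correction. With $(\lambda_k,v_k)$ the eigenpairs of $Q$, put
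\begin{equation}\label{eq:q}
 q_T=\frac1K\sum_{k=1}^K\frac{\langle v_k,w_T\rangle^2}{\lambda_k}.
\end{equation}
Adding nothing to the hypotheses of HPQ, we show that $Y_T$ behaves as $\sqrt{q_T}$ times an independent $\mathbb N(0,\Sigma)$ element. Hence \eqref{eq:claim} is equivalent to $q_T\to_p1$. This condition holds for independent scores, but we give a density process that meets all their hypotheses and violates it. Their consistency theorem needs no correction, and we prove it without eigenvalue gaps or the Hilbert--Schmidt condition.

Several ingredients are borrowed. The martingale leading term and the use of the condition $\norm{Q^{-1/2}A}<\infty$ come from \citet{mas}, and the autoregression satisfied by $w_t\otimes w_t$ from \citet{bosq}. Comparing functions of two operators in their two eigenbases goes back to L\"owner; see \citet[Section 4]{gps}. Ridge weights and effective dimension are standard in learning theory \citep{cdv}, and appear in the risk bounds of \citet{masroche} for a ridge estimator of $A$. Perturbation bounds under relative gap conditions are developed by \citet{jw}. Consistency without gap conditions, for directly observed curves, is due to \citet{hk}. In scalar regression with independent data, normalization by a quantity like \eqref{eq:q} is used by \citet{cms} for a fixed new regressor and by \citet{ydn} for a random one. Our contribution is the short route through Lemma \ref{lem:pert}, and the exact criterion for \eqref{eq:claim}.

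Section 2 sets out the model and an averaging lemma. Section 3 deals with consistency, Section 4 with the forecast, and Section 5 concludes. Complete proofs are in the Appendix.

\section{The Model and Preliminaries}

\subsection{The Model}

Let $(f_t)$ be random densities on a set $C\subset\mathbb R$, and let $\hat f_t$ estimate $f_t$ from $N$ observations. The demeaned densities $w_t=f_t-\E f$ and the errors $\Delta_t=\hat f_t-f_t$ take values in a real separable Hilbert space $H$. For compact $C$, this is the space of functions in $L^2(C)$ with integral zero. The process $(w_t)$ is the stationary solution of
\[
 w_t=Aw_{t-1}+\varepsilon_t .
\]
We write $u\otimes v=\langle v,\cdot\rangle u$, $Q=\E(w_t\otimes w_t)$, $\Sigma=\E(\varepsilon_t\otimes\varepsilon_t)$ and $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. Both $N$ and $K$ are nonrandom and tend to infinity with $T$.

\begin{assump}\label{as:1}
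The operator $A$ is compact, and $\norm{A^k}<1$ for some $k\ge1$. The innovations are i.i.d.\ with $\E\varepsilon_t=0$ and $\E\norm{\varepsilon_t}^4<\infty$.
\end{assump}

\subsection{Some Preliminaries}

The symbol $\norm\cdot$ denotes the norm of a vector or the operator norm, and $\hs\cdot$ the Hilbert--Schmidt norm. For a random element of a Hilbert space, $\lt X=(\E\norm X^2)^{1/2}$. For a random operator, $\lt\cdot$ is formed from the Hilbert--Schmidt norm.

We quote two facts about martingales.
\begin{enumerate}[label=(M\arabic*)]
\item If $\zeta_1,\ldots,\zeta_n$ are martingale differences in a separable Hilbert space and $\norm{\zeta_t}\le b$, then $\mathbb P(\norm{\sum_t\zeta_t}\ge x)\le2\exp(-x^2/(2nb^2))$ for $x>0$ \citep[Theorem 3.5]{pinelis}.
\item If a real martingale difference array satisfies $\sum_t\E(\zeta_{Tt}^2|\mathcal F_{t-1})\to_p\sigma^2$ for a constant $\sigma^2$, and $\sum_t\E\zeta_{Tt}^4\to0$, then $\sum_t\zeta_{Tt}\to_d\mathbb N(0,\sigma^2)$ \citep[Corollary 3.1]{hh}.
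\end{enumerate}
The first is needed only for consistency, and the second only for the forecast.

\begin{lemma}\label{lem:avg}
Let $(X_t)$ be a stationary, adapted, square integrable process in a separable Hilbert space. Suppose that $\E(X_t|\mathcal F_{t-1})=LX_{t-1}$, where $L$ is bounded and $\norm{L^k}<1$ for some $k$. Put $\bar X_n=n^{-1}\sum_{t=1}^nX_t$.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a constant $c$ such that $\lt{J\bar X_n}\le c\,(\lt{JX_0}+\norm{JL})/\sqrt n$ for all $n$ and all bounded linear maps $J$.
\item If $X_t$ is bounded, then $\norm{\bar X_n}=O(\sqrt{\ln n/n})$ a.s.
\end{enumerate}
\end{lemma}

The lemma applies to $w_t$ with $L=A$, and to $\varepsilon_t\otimes w_{t-1}$ with $L=0$. Since $Q=AQA^*+\Sigma$, it also applies to $w_t\otimes w_t-Q$ with $LX=AXA^*$. It therefore controls the three averages
\[
 \bar w=\frac1n\sum_{t=1}^nw_t,\qquad
 S=\frac1n\sum_{t=1}^n\varepsilon_t\otimes w_{t-1},\qquad
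 \tilde Q=\frac1n\sum_{t=1}^nw_t\otimes w_t .
\]

\section{Estimation}

\begin{assump}\label{as:2}
For some positive constants $M,r,c,s$,
\begin{enumerate}[label=(\alph*),nosep]
\item $Q$ has an orthonormal eigenbasis $(v_k)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$,
\item $\norm{f_t}\le M$ a.s., and
\item $\sup_t\E\norm{\Delta_t}^2=O(N^{-r})$ and $N\ge cT^{2/r}\ln^sT$.
\end{enumerate}
\end{assump}

From the data up to period $n$, form $\bar f=n^{-1}\sum_{t=1}^n\hat f_t$, $\hat w_t=\hat f_t-\bar f$, and\footnote{If $\hat f_0$ is unavailable, omit the first summand of $\hat P$ and set $\Delta_0=0$ in the proofs. The omitted summand obeys the same bounds as the end terms that appear there.}
\[
 \hat Q=\frac1n\sum_{t=1}^n\hat w_t\otimes\hat w_t,\qquad
 \hat P=\frac1n\sum_{t=1}^n\hat w_t\otimes\hat w_{t-1}.
\]
Let $\Pi_K=\sum_{k\le K}v_k\otimes v_k$ and $Q_K^+=\sum_{k\le K}\lambda_k^{-1}v_k\otimes v_k$. Define $\hat\Pi_K$ and $\hat Q_K^+$ in the same way from an orthonormal eigenbasis $(\hat v_k)$ of $\hat Q$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots\ge0$. The estimator is $\hat A_K=\hat P\hat Q_K^+$, set to zero if $\hat\lambda_K=0$. Whenever $\hat\lambda_K>0$,
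\begin{equation}\label{eq:basic}
 \hat A_K=A\hat\Pi_K+U\hat Q_K^+,\qquad\text{where } U=\hat P-A\hat Q .
\end{equation}

\begin{thm}\label{thm:cons}
Under Assumptions \ref{as:1} and \ref{as:2}, if $n=T$ and $\ln T/(T\lambda_K^2)\to0$, then $\norm{\hat A_K-A}\to0$ a.s.
\end{thm}

This contains Theorem 5 of HPQ. They require $A$ to be Hilbert--Schmidt and $(\sum_{k\le K}\tau_k)^2\ln T/(T\lambda_K^2)\to0$, where the $\tau_k>0$ are multiples of inverse eigenvalue gaps.

\section{Analysis of the Forecast}

\subsection{Limit Distribution}

\begin{assump}\label{as:3}
With $\Lambda_K=\sum_{k>K}\lambda_k$,
\begin{enumerate}[label=(\alph*),nosep]
\item $\norm{Q^{-1/2}A}<\infty$, and $\E\langle v_k,w_t\rangle^4\le M\lambda_k^2$ for all $k$,
\item $\sup_{k,t}\E\langle v_k,\Delta_t\rangle^2/\lambda_k=O(N^{-r})$,
\item $\sum_{j>K}\lambda_K\lambda_j/(\lambda_K-\lambda_j)^2=o(K)$, and
\item $K^2/\sqrt T\to0$ and $T\Lambda_K/K\to0$.
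\end{enumerate}
\end{assump}

Assumptions \ref{as:1}--\ref{as:3} follow from the hypotheses of Theorem 8 of HPQ. They impose (a), the fourth moment version of (b), and the version of (c) with the double sum over $i\le K<j$. In (d) they require $K^{5/2}\ln^2K/\sqrt T\to0$. They also assume convex eigenvalues and geometrically decaying correlations for $w_t\otimes\Delta_t$, and we need neither.

The next lemma is deterministic, and is all the perturbation theory that the forecast requires.

\begin{lemma}\label{lem:pert}
Let $0<\mu\le\lambda_K$, and put
\[
 D=(Q+\mu I)^{1/2},\qquad \gamma=1-\lambda_{K+1}/\lambda_K,\qquad
 \eta=\hs{D^{-1}(\hat Q-Q)D^{-1}}.
\]
If $\eta<\gamma/4$, then $\hat\lambda_K>0$ and
\[
 \norm{D(\hat Q_K^+-Q_K^+)D}\le\frac{24\eta}{\gamma},\qquad
 \norm{(I-\hat\Pi_K)\Pi_KD}\le\frac{6\eta}{\gamma}\sqrt{\lambda_{K+1}+\mu}.
\]
\end{lemma}

The weight $D$ matters because the rate condition of Theorem \ref{thm:cons} is incompatible with Assumption \ref{as:3}(d).\footnote{Along $T=\lceil\lambda_j^{-2}\rceil$, condition (d) gives $\lambda_{K+1}=o(T^{-1/2})=o(\lambda_j)$. So eventually $K\ge j$, and $T\lambda_K^2$ stays bounded. In particular, the bound $\lambda_K^{-1}=o(T^{1/4})$, which HPQ carry from their Theorem 5 into the proof of their Lemma 7, is not available for their Theorem 8.} HPQ estimate $A$ with $n=T-1$ when forecasting. Our proof covers the full sample as well.

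\begin{thm}\label{thm:main}
Let $n=T-1$ or $n=T$, and let $Y_T$ and $q_T$ be as in \eqref{eq:claim} and \eqref{eq:q}. Under Assumptions \ref{as:1}--\ref{as:3}, the following statements hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Along any subsequence on which $q_T\to_dq$, we have $Y_T\to_d\sqrt q\,Z$, where $Z\sim\mathbb N(0,\Sigma)$ is independent of $q$.
\item $Y_T\to_d\mathbb N(0,\Sigma)$ if and only if $q_T\to_p1$.
\item If $1/q_T=O_p(1)$, then $Y_T/\sqrt{\hat q_T}\to_d\mathbb N(0,\Sigma)$, where $\hat q_T=\langle\hat w_T,\hat Q_K^+\hat w_T\rangle/K$.
\end{enumerate}
\end{thm}

Since $\E q_T=1$, the sequence $(q_T)$ is tight, and part (a) describes every limit law of $Y_T$. If the scores $\langle v_k,w_t\rangle$ are independent across $k$, or just have uncorrelated squares, then $\operatorname{Var}q_T\le M/K$ and \eqref{eq:claim} holds. Part (c) gives a feasible normalization that does not require $q_T$ to concentrate.

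\subsection{A Non-Gaussian Limit}

Principal component scores are uncorrelated, but they may share a random scale. Take $C=[0,1]$, $v_k(x)=\sqrt2\cos(\pi kx)$, $A=0$, and
\begin{equation}\label{eq:example}
 f_t=1+w_t,\qquad w_t=\varepsilon_t=B_t\sum_{k\ge1}4^{-k}\xi_{tk}v_k .
\end{equation}
Here the $B_t$ are uniform on $\{0,1\}$, the $\xi_{tk}$ are uniform on $\{-1,1\}$, and all are independent. Let $K=\lceil\ln T\rceil$, $r=1$, $N=T^3$ and $\Delta_t=N^{-1/2}w_t'$, where $(w_t')$ is an independent copy of $(w_t)$.

\begin{coro}\label{cor:ex}
The model \eqref{eq:example} satisfies every hypothesis of Theorem 8 of HPQ, and the law of $Y_T$ converges to $\frac12\delta_0+\frac12\mathbb N(0,2\Sigma)$. In particular, \eqref{eq:claim} fails.
\end{coro}

The faulty step can be seen without any asymptotics. HPQ take from \citet{mas} that $\sqrt{T/K}\,SQ_K^+w_T\to_d\mathbb N(0,\Sigma)$. In \eqref{eq:example}, this statistic is exactly zero whenever $B_T=0$, although $\Sigma\ne0$. For the same reason, Theorem 3.2 in the arXiv version of \citet{mas} needs an additional hypothesis.

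\section{Conclusions}

The limit theory for autoregressions of estimated densities reduces to an averaging identity, an entrywise matrix inequality and two standard facts about martingales. Consistency holds for every compact stable operator. The forecast has a random asymptotic scale in general, and the normalization $\sqrt{T/K}$ gives the limit $\mathbb N(0,\Sigma)$ exactly when that scale tends to one.

\appendix
\section*{Appendix: Mathematical Proofs}

Bars denote averages over $t=1,\ldots,n$. We write
\[
 m=\bar f-\E f=\bar w+\bar\Delta,\qquad d_t=\hat w_t-w_t=\Delta_t-m .
\]

\begin{proof}[Proof of Lemma \ref{lem:avg}]
The variables $\zeta_t=X_t-LX_{t-1}$ are martingale differences, and $I-L$ is invertible. With $\bar X_n'=n^{-1}\sum_{t=1}^nX_{t-1}$, averaging gives
\[
 \bar X_n=L\bar X_n'+\bar\zeta,\qquad
 \bar X_n=(I-L)^{-1}\big[\bar\zeta+L(X_0-X_n)/n\big].
\]
By orthogonality, $\lt{J\bar\zeta}\le\lt{JX_0}/\sqrt n$. The second identity therefore gives $\lt{\bar X_n'}=\lt{\bar X_n}=O(n^{-1/2})$, and applying $J$ to the first gives (a). Part (b) follows from the second identity, (M1) with $x=2b\sqrt{n\ln n}$, and the Borel--Cantelli lemma.
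\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Put $a_T=\sqrt{\ln T/T}$. All orders for random quantities in this proof are almost sure. By Lemma \ref{lem:avg}(b), $\bar w$, $S$ and $\tilde Q-Q$ are $O(a_T)$. The mean of $a_T^{-2}T^{-1}\sum_{t=0}^T\norm{\Delta_t}^2$ is $O(T^{-1}\ln^{-1-rs}T)$, which is summable, so this variable tends to zero a.s. Hence $T^{-1}\sum_{t=0}^T\norm{d_t}^2=O(a_T^2)$. As $w_t$ is bounded, the Cauchy--Schwarz inequality yields
\[
 \hat Q=\tilde Q+O(a_T),\qquad
 \hat P=\frac1T\sum_{t=1}^Tw_t\otimes w_{t-1}+O(a_T)=A\tilde Q+S+O(a_T).
\]
Thus $\norm{\hat Q-Q}+\norm U=O(a_T)=o(\lambda_K)$. By the min--max principle, $|\hat\lambda_k-\lambda_k|\le\norm{\hat Q-Q}$. So eventually $\hat\lambda_K\ge\lambda_K/2$, and
\[
 \norm{U\hat Q_K^+}\to0,\qquad
 \norm{Q(I-\hat\Pi_K)}\le\norm{\hat Q-Q}+\hat\lambda_{K+1}\to0 .
\]
For fixed $\ell$ we have $A=AQ_\ell^+Q+A(I-\Pi_\ell)$, and so \eqref{eq:basic} gives
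\[
 \limsup_T\norm{\hat A_K-A}=\limsup_T\norm{A(I-\hat\Pi_K)}\le\norm{A(I-\Pi_\ell)} .
\]
The right side tends to zero as $\ell\to\infty$, because $A$ is compact.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Let $\hat D=(\hat Q+\mu I)^{1/2}$. Then $(1-\eta)D^2\le\hat D^2\le(1+\eta)D^2$. This and the min--max principle give
\begin{equation}\label{eq:order}
 \norm{D\hat D^{-1}}^2=\norm{\hat D^{-1}D}^2\le4/3,\qquad
 |\hat\lambda_k-\lambda_k|\le\eta(\lambda_k+\mu).
\end{equation}
In particular, $\hat\lambda_{K+1}\le(1-\gamma/2)\lambda_K\le\hat\lambda_K$. Call an eigenvalue retained if its index is at most $K$, and discarded otherwise. If $x$ is a retained eigenvalue of one of $Q,\hat Q$ and $y$ is a discarded eigenvalue of the other, then, since $1-\gamma\le(1-\gamma/2)^2$,
\begin{equation}\label{eq:sep}
 \mu\le2x,\qquad x-y\ge\gamma x/2 .
\end{equation}

Consider the operators
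\[
 E=\hat D^{-1}(\hat Q-Q)D^{-1},\quad
 F=\hat D(\hat Q_K^+-Q_K^+)D,\quad
 G=(I-\hat\Pi_K)\Pi_KD,
\]
and their entries $E_{ij}=\langle\hat v_i,Ev_j\rangle$, and likewise $F_{ij}$ and $G_{ij}$. With $c_{ij}=\langle\hat v_i,v_j\rangle$ and $p_{ij}=(\hat\lambda_i+\mu)^{1/2}(\lambda_j+\mu)^{1/2}$,
\begin{gather*}
 E_{ij}=\frac{\hat\lambda_i-\lambda_j}{p_{ij}}\,c_{ij},\qquad
 F_{ij}=p_{ij}\Big(\frac{1_{i\le K}}{\hat\lambda_i}-\frac{1_{j\le K}}{\lambda_j}\Big)c_{ij},\\
 G_{ij}=1_{j\le K<i}\,(\lambda_j+\mu)^{1/2}c_{ij},
\end{gather*}
where a fraction with a zero indicator is zero. If $i,j>K$, then $F_{ij}=0$. If $i,j\le K$, then $|F_{ij}|=(1+\mu/\hat\lambda_i)(1+\mu/\lambda_j)|E_{ij}|\le9|E_{ij}|$. Otherwise one of $\hat\lambda_i,\lambda_j$ is a retained value $x$ and the other a discarded value $y$, and \eqref{eq:sep} gives
\[
 |F_{ij}|=\frac{(x+\mu)(y+\mu)}{x(x-y)}\,|E_{ij}|\le\frac{18}{\gamma}|E_{ij}| .
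\]
For $j\le K<i$, the same separation and $\mu\le\lambda_j$ give
\[
 |G_{ij}|=\frac{\lambda_j+\mu}{\lambda_j-\hat\lambda_i}(\hat\lambda_i+\mu)^{1/2}|E_{ij}|
 \le\frac4\gamma\Big[\frac54(\lambda_{K+1}+\mu)\Big]^{1/2}|E_{ij}| .
\]
Squaring and summing over $i,j$ bounds $\hs F$ and $\hs G$ by the corresponding multiples of $\hs E$. Both claims follow, since by \eqref{eq:order} we have $\hs E\le\sqrt{4/3}\,\eta$ and $\norm{D(\hat Q_K^+-Q_K^+)D}\le\sqrt{4/3}\,\hs F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the notation of Lemma \ref{lem:pert} with $\mu=\Lambda_K/K$, and put $W=D^{-1}$. The sum in Assumption \ref{as:3}(c) is at least $\Lambda_K/\lambda_K$, and its first term is at least $(1/\gamma-1)^2$. Hence $\mu\le\lambda_K$ for large $T$, and $1/\gamma=O(\sqrt K)$.

\medskip\noindent\emph{Step 1: Sample moments.}
The choice of $\mu$ gives $\sum_k\lambda_k/(\lambda_k+\mu)\le K+\Lambda_K/\mu=2K$. Assumptions \ref{as:3}(a) and (b), Minkowski's inequality and $N^{-r}=O(T^{-2})$ then give
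\begin{equation}\label{eq:mom}
 \E\norm{Ww_t}^4\le4MK^2,\quad
 \lt{W\Delta_t}=O(\sqrt K/T),\quad
 \norm{WA}\le\norm{Q^{-1/2}A}.
\end{equation}
Lemma \ref{lem:avg}(a), with $JX$ equal to $WX$, $XW$ and $WXW$ in turn, yields
\begin{equation}\label{eq:avg}
 \lt{W\bar w}+\lt{SW}=O(\sqrt{K/T}),\qquad
 \lt{W(\tilde Q-Q)W}=O(K/\sqrt T).
\end{equation}
Consequently, uniformly in $t$, the vectors $\hat w_t$, $m$, $d_t$, $\Delta_t$ have $L^2$ norms of orders $1$, $T^{-1/2}$, $T^{-1/2}$, $T^{-1}$, and applying $W$ multiplies each of these bounds by $\sqrt K$.

Next, $\hat w_t-A\hat w_{t-1}=\varepsilon_t+\Delta_t-A\Delta_{t-1}-(I-A)m$ and $\sum_{t=1}^n\hat w_t=0$. With $z_t=A\hat w_t-(I-A)m$, we therefore have the identities
\begin{align*}
 \hat Q-\tilde Q&=\frac1n\sum_{t=1}^n(d_t\otimes\hat w_t+w_t\otimes d_t),\\
 U-S&=\frac1n\sum_{t=1}^n\big[\varepsilon_t\otimes\Delta_{t-1}+(\Delta_t-A\Delta_{t-1})\otimes\hat w_{t-1}\big]\\
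 &\qquad-\bar\varepsilon\otimes m+\frac{z_0\otimes\hat w_0-z_n\otimes\hat w_n}{n}.
\end{align*}
Insert the weights, and apply $\E\hs{u\otimes v}\le\lt u\lt v$ to each term. Together with \eqref{eq:avg}, this gives
\begin{equation}\label{eq:rates}
 \eta=O_p(K/\sqrt T),\qquad \norm{(U-S)W}=O_p(\sqrt K/T).
\end{equation}

\medskip\noindent\emph{Step 2: The leading term.}
We have $\eta/\gamma=O_p(K^{3/2}/\sqrt T)=o_p(K^{-1/2})$, so Lemma \ref{lem:pert} applies with probability tending to one. By \eqref{eq:basic},
\[
 \hat A_K\hat w_T-Aw_T=(UW)(D\hat Q_K^+D)(W\hat w_T)+A\hat\Pi_Kd_T-A(I-\hat\Pi_K)w_T .
\]
The second term is $O_p(T^{-1/2})$. For the third, note that $\E\norm{(I-\Pi_K)w_T}^2=\Lambda_K$ and $\lambda_{K+1}+\mu\le2\Lambda_K$. Lemma \ref{lem:pert} then gives
\begin{align*}
 \norm{(I-\hat\Pi_K)w_T}&\le\norm{(I-\Pi_K)w_T}+\norm{(I-\hat\Pi_K)\Pi_KD}\,\norm{Ww_T}\\
 &=O_p(\sqrt{\Lambda_K})=o_p(\sqrt{K/T}).
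\end{align*}
In the first term, replace the three factors by $SW$, $DQ_K^+D$ and $Ww_T$, whose norms are $O_p(\sqrt{K/T})$, at most $2$, and $O_p(\sqrt K)$. By Step 1 and Lemma \ref{lem:pert}, the respective errors are $O_p(\sqrt K/T)$, $o_p(K^{-1/2})$ and $O_p(\sqrt{K/T})$. The product thus changes by $o_p(\sqrt{K/T})$, and
\begin{equation}\label{eq:lead}
 Y_T=\sqrt{T/K}\,SQ_K^+w_T+o_p(1).
\end{equation}
The same replacements in $K\hat q_T=\langle W\hat w_T,(D\hat Q_K^+D)W\hat w_T\rangle$ give $\hat q_T=q_T+o_p(1)$.

\medskip\noindent\emph{Step 3: Only the last innovation matters.}
Put
\[
 R=(Q_K^+)^{1/2},\quad x_t=Rw_t,\quad
 V=\frac1{\sqrt T}\sum_{t=1}^{T-1}\varepsilon_t\otimes x_{t-1},\quad
 e_T=\frac{R\varepsilon_T}{\sqrt K}.
\]
Then $V$ and $e_T$ are independent. The leading term in \eqref{eq:lead} equals $(T/n)K^{-1/2}Vx_T$, plus, when $n=T$, the term $(TK)^{-1/2}\langle x_{T-1},x_T\rangle\varepsilon_T=O_p(\sqrt{K/T})$.

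Write $x_T=\sqrt K\,e_T+\Pi_Kg_T$, where $g_T=Q^{-1/2}Aw_{T-1}$ is a random element of $H$ whose law does not depend on $T$. For nonrandom $u$, the vector $Vu$ has mean zero and variance operator $(1-1/T)\norm{\Pi_Ku}^2\Sigma$. Therefore $\lt V=O(\sqrt K)$ and $\lt{V\Pi_\ell}=O(\sqrt\ell)$. With $\ell=\lceil\sqrt K\rceil$,
\[
 \norm{Vg_T}\le\norm{V\Pi_\ell}\,\norm{g_T}+\norm V\,\norm{(I-\Pi_\ell)g_T}=o_p(\sqrt K).
\]
Since $V\Pi_K=V$ and $q_T=\norm{x_T}^2/K$, we conclude that
\begin{equation}\label{eq:indep}
 Y_T=(T/n)Ve_T+o_p(1),\qquad \norm{e_T}=\sqrt{q_T}+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 4: The limit.}
Let $u=u_T$ be any nonrandom unit vectors in the range of $\Pi_K$. Then $\langle u,x_t\rangle=\langle DRu,Ww_t\rangle$ has variance one, and $\norm{DRu}^2\le2$. By \eqref{eq:mom} and \eqref{eq:avg}, and because each end term has mean $1/T$,
\[
 \frac1{T^2}\sum_{t=1}^{T-1}\E\langle u,x_{t-1}\rangle^4=O(K^2/T),\qquad
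 \frac1T\sum_{t=1}^{T-1}\langle u,x_{t-1}\rangle^2=1+O_p(K/\sqrt T).
\]
As $\varepsilon_t$ is independent of $\mathcal F_{t-1}$, (M2) gives $\langle v,Vu\rangle\to_d\mathbb N(0,\langle v,\Sigma v\rangle)$ for each $v\in H$. The variance operator of $Vu$ is dominated by the trace class operator $\Sigma$, so the sequence is tight. Hence $Vu\to_dZ$ in $H$.

The sequence $(u_T)$ was arbitrary, so $\E h(Vu)\to\E h(Z)$ uniformly over such unit vectors, for every bounded continuous $h$. Write $e_T=\norm{e_T}\theta_T$, with $\theta_T=v_1$ if $e_T=0$. Conditioning on $\varepsilon_T$ shows that
\[
 \E\big[\phi(\norm{e_T})h(V\theta_T)\big]-\E\phi(\norm{e_T})\,\E h(Z)\to0
\]
for all bounded continuous $\phi$ and $h$. Thus $V\theta_T\to_dZ$, and $(\norm{e_T},V\theta_T)\to_d(\sqrt q,Z)$ with independent components along any subsequence on which $q_T\to_dq$. With \eqref{eq:indep}, this proves (a) and sufficiency in (b). If $1/q_T=O_p(1)$, then $Y_T/\sqrt{\hat q_T}=V\theta_T+o_p(1)$, which proves (c).

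Finally, suppose that $Y_T\to_d\mathbb N(0,\Sigma)$, and let $q$ be a subsequential limit of the tight sequence $(q_T)$. Comparing characteristic functions in (a) gives $\E e^{-q\langle v,\Sigma v\rangle/2}=e^{-\langle v,\Sigma v\rangle/2}$ for all $v$. Since $Q\ne0$ forces $\Sigma\ne0$, the variable $q$ has the Laplace transform of the constant $1$. Hence $q_T\to_p1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
The $v_k$ form an orthonormal basis of $H$, and $|w_t(x)|\le\sqrt2/3<1/2$. So $f_t$ and $\hat f_t$ are bounded densities, and the innovations are bounded, centered and i.i.d. All conditions on $A$ hold because $A=0$.

The eigenvalues $\lambda_k=16^{-k}/2$ are positive, distinct and convex in $k$, and
\[
 \E\langle v_k,w_t\rangle^4=2\lambda_k^2,\qquad
 \E\langle v_k,\Delta_t\rangle^4=2N^{-2}\lambda_k^2,\qquad
 \norm{\Delta_t}^2\le N^{-1}.
\]
Geometric decay gives $\sum_{i\le K<j}\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2=O(1)$ and $T\Lambda_K\le T^{1-\ln16}\to0$. Also $K^{5/2}\ln^2K/\sqrt T\to0$ and $N\ge T^2\ln T$. The pairs $(w_t,\Delta_t)$ are independent over time, so the products $\langle w_t,v_i\rangle\langle\Delta_t,v_j\rangle$ are serially uncorrelated. These are all the hypotheses of HPQ.

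Lastly, $\langle v_k,w_T\rangle^2/\lambda_k=2B_T$ for every $k$. Thus $q_T=2B_T$, and Theorem \ref{thm:main}(a) gives the stated limit.
\end{proof}

\end{document}
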